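# The exact price of cooperation in mixed-pool training of no-regret learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-interested agents can learn to cooperate when a share $\varepsilon$ of their training episodes is played against an anonymous pool of fixed co-players. We determine what this method can guarantee in long episodes, optimizing over all pools and assuming only that the learners have vanishing regret. In the iterated prisoner's dilemma with rewards $2,1,0,-1$ and a pool shared by both learners, the best guaranteed reward per round is exactly
$$1-\Big(\frac{1-2\varepsilon}{1-\varepsilon}\Big)^2\qquad(\varepsilon\le 1/2).$$
Full cooperation therefore costs half of all episodes. Below one half, an explicit diverse pool is optimal and beats every single deterministic co-player. Uniformly random memory-one co-players guarantee at most $1/3$, even at $\varepsilon=1/2$. We also find the exact threshold share for holding play at any feasible, strictly individually rational payoff in any finite two-player game with observed actions. It is always positive. With $N\ge3$ learners whose co-players are replaced all at once, we find the exact threshold as well, and it is at least $1-1/N$.

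## 1. Introduction

Independent reinforcement learners tend to settle on mutual defection in social dilemmas. A common remedy is to let each agent model and shape the learning of the others (Foerster et al., 2018). Weis et al. (2026) found a simpler one in the iterated prisoner's dilemma (IPD). Their agents play half of their episodes against each other and half against random memory-one policies, without being told which. Ordinary decentralized training then produces cooperation. They attribute this to the diversity of the pool, which makes agents adaptive and open to mutual extortion, and they propose pools as a scalable route to cooperation.

Their evidence for cooperation is experimental, and it raises three questions.

1. **Guarantees:** Can a pool force cooperation whichever competent learning algorithm is used?
2. **Design:** Which pool is best, and does it have to be diverse?
3. **Cost:** What share of training must the pool take, and how does this depend on the game and the number of agents?

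Two bodies of theory come closest. The first is reputation theory, where pool members are called commitment types. A small probability of tit-for-tat forces cooperation in most rounds in the sequential equilibria of a long finite IPD (Kreps et al., 1982), although other types support other outcomes (Fudenberg and Maskin, 1986). Further selection results assume common interests and pure strategies (Aumann and Sorin, 1989), strictly conflicting interests (Cripps et al., 2005), or contracts (Abreu and Pearce, 2007; see also Wolitzky, 2011). All assume Nash play or a refinement, which decentralized learning need not reach.

The second concerns learning itself. Recent work gives conditions for cooperation under particular dynamics and policy classes (Geng et al., 2026; Wolfe and Plotkin, 2026). Zhang et al. (2023) steer arbitrary no-regret learners, but do so by paying them, and there a vanishing average payment can suffice.

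We answer the three questions for arbitrary no-regret learners, with rewards left unchanged. For the IPD we compute the optimal guarantee at every pool share (Theorem 1) and measure the value of diversity (Proposition 2). For two-player games with observed actions we compute the threshold share for every feasible, strictly individually rational target (Theorem 3). We then treat partial observability (Theorem 5) and larger groups (Theorem 6). To our knowledge, these are the first matching bounds on what an optimally designed pool can guarantee. The impossibility results cover all pools, with any memory and any randomization. They concern the worst no-regret run, and do not assert that a particular algorithm fails.

## 2. Problem setup and methods

**Repeated games.** Two players have finite action sets, each with at least two actions. A joint action $a$ gives the reward vector $u(a)\in[-M,M]^2$. We write $j$ for the player other than $i$, $V$ for the convex hull of the reward vectors, and
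$$\underline v_i=\max_{\alpha_i}\min_{a_j}u_i(\alpha_i,a_j)$$
for the minmax value, where $\alpha_i$ is a mixed action.

An episode has $T\ge2$ rounds with observed actions. A policy is any history-dependent randomized rule. By Kuhn's theorem, a mixture of policies is again a policy. We write $U_i$ for $i$'s expected reward per round under a pair of policies.

**The IPD.** Mutual cooperation pays $1$ and mutual defection pays $0$. A lone defector earns $\tau=1+\gamma$ and a lone cooperator earns $-\lambda$. Weis et al. use $\gamma=\lambda=1$.

**Pools.** A pool is a pair of policies $\mu=(\mu_1,\mu_2)$, which may depend on the game, on $T$ and on $\varepsilon$. With probability $\varepsilon\in(0,1)$, learner $i$ faces $\mu_j$ in place of the other learner. Put $L=\varepsilon/(1-\varepsilon)$. Up to a constant factor, her objective is
$$J_i(\sigma)=U_i(\sigma_i,\sigma_j)+L\,U_i(\sigma_i,\mu_j).$$

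**Learners.** A training run is summarized by the empirical distribution $\rho$ of the policy pairs it uses. Learner $i$'s regret against a comparator policy $\nu_i$ is
$$\Delta_i=\mathbb E_{\sigma\sim\rho}\big[J_i(\nu_i,\sigma_j)-J_i(\sigma)\big].$$
Let $r(\rho)$ be the largest such regret over $i$ and $\nu_i$, or zero if all are negative. If $r(\rho)=0$, then $\rho$ is a *coarse correlated equilibrium* (CCE). The CCEs are exactly the limits of runs with vanishing regret (see Monnot and Piliouras, 2017).

**Outcomes.** We evaluate only the episodes in which the learners meet. Their welfare, and their tracking error relative to a target $v\in V$, are
$$W(\rho)=\mathbb E_\rho\frac{U_1+U_2}{2},\qquad \mathrm{Err}(\rho)=\frac1T\,\mathbb E\max_{t\le T}\Big\|\sum_{k\le t}\big(u(a_k)-v\big)\Big\|_\infty .$$
Constants in $O(\cdot)$ may depend on the game, $v$ and $\varepsilon$. They never depend on $T$, the pool or the comparators.

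## 3. Results

### 3.1 The optimal guarantee in the prisoner's dilemma

**Theorem 1.** *Consider the IPD with $0<\gamma\le\min\{1,\lambda\}$ and pools with $\mu_1=\mu_2$. Let*
$$g=1-(1-L)_+^{\,1+\gamma}.$$

*(a) For every $T$, there is a pool under which every $\rho$ satisfies $W(\rho)\ge g-r(\rho)-O(1/T)$.*

*(b) For every $T$ and every pool, some CCE has $W\le g+O(\log T/T)$.*

The optimal pool consists of **probation agents**. An agent with probation length $\theta$ starts by cooperating. If its co-player defects during the first $\theta$ rounds, it defects for the rest of the episode. Otherwise it defects once, in round $\theta+1$, to signal that probation is over, and then cooperates unconditionally.

We take $\theta=\lceil\Theta T\rceil$. For $L\ge1$ we set $\Theta=1$, which gives grim trigger. For $L<1$ we draw $\Theta\in[0,g]$ with
$$L\Pr(\Theta>x)=m(x):=1-(1-L)(1-x)^{-1/\tau}.\tag{1}$$

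**Proposition 2.** *Let $\gamma=\lambda=1$ and $\mu_1=\mu_2$.*

*(a) If $\varepsilon\le1/2$ and the pool is uniform over memory-one policies, then for large $T$ some CCE has $W\le L/3$.*

*(b) If $\varepsilon<1/2$, the best welfare that a single deterministic co-player guarantees over all CCEs is $2\varepsilon+O(\log T/T)$. The value $2\varepsilon$ is smaller than $g$ by $L^2(1-L)/(1+L)$.*

The limiting guarantees compare as follows.

| Pool share | Optimal pool | Best deterministic co-player | Uniform memory-one pool |
|---|---|---|---|
| $1/5$ | $7/16$ | $2/5$ | at most $1/12$ |
| $1/3$ | $3/4$ | $2/3$ | at most $1/6$ |
| $1/2$ | $1$ | $1$ | at most $1/3$ |

Diversity is thus necessary for optimality below one half, and unnecessary from one half on. For long episodes, any explanation of cooperation under the uniform pool must use more about the learners than their low regret.

### 3.2 The exact threshold in general games

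Fix $v\in V$ with $e_i:=v_i-\underline v_i>0$ for both players. Player $i$'s *threat set* is
$$\mathcal D_i=\{d\in[-M,M]^2:\ \text{for every }\alpha_j\text{ some }\alpha_i\text{ has }u_i(\alpha)\ge d_i\text{ and }u_j(\alpha)\le d_j\}.$$
For weights $\kappa$, put $H(\kappa)=\max_{w\in V}\kappa\cdot(w-v)\ge0$. Define
$$L^*=\inf_{\kappa_1,\kappa_2>0}\ \max_{i,\ d\in\mathcal D_i}\ \frac{H(\kappa)+\kappa_j(v_j-d_j)}{\kappa_i(v_i-d_i)},\qquad \varepsilon^*=\frac{L^*}{1+L^*}.\tag{2}$$

**Theorem 3.** *For every such game and target, $0<\varepsilon^*<1$.*

*(a) If $\varepsilon>\varepsilon^*$, then for every $T$ there is a pool under which every $\rho$ has $\mathrm{Err}(\rho)=O(r(\rho)+1/T)$.*

*(b) If $\varepsilon<\varepsilon^*$, there is $c>0$ such that, for all large $T$, every pool admits a CCE with $\mathrm{Err}\ge c$.*

The threshold often has a simpler form. Let
$$\Phi(v)=\max\Big\{\sum_i\frac{w_i-\underline v_i}{v_i-\underline v_i}:\ w\in V,\ w\ge\underline v\Big\}.$$
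This measures how far $v$ is from proportional fairness (Kelly, 1997).

**Corollary 4.** *We always have $\varepsilon^*\le1-1/\Phi(v)$. Equality holds if each player has a mixed action that both secures her minmax value and holds the other player to his. In such games $\varepsilon^*\ge1/2$, with equality exactly at the Nash (1950) bargaining solution with disagreement point $\underline v$.*

Defection is such an action in the IPD. When punishment is costly, the threshold can be lower. In the game of chicken with rewards $3,2,1,0$, the target $(2,2)$ has $\varepsilon^*=3/8$ (App. C.3).

### 3.3 Partial observability and larger groups

**Theorem 5.** *Let each round be a fresh play of a fixed finite-horizon, finite, two-player partially observable stochastic game. Each player sees only her own actions, observations and rewards. Define $V$ and $\underline v$ from the normal form, assume some point of $V$ strictly exceeds $\underline v$ for both players, and let $v$ be the Nash bargaining solution. For $\varepsilon\ge1/2$ there is a pool under which every $\rho$ satisfies*
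$$\sum_i\frac{\mathbb E_\rho U_i-\underline v_i}{v_i-\underline v_i}\ \ge\ 2-O\Big(r(\rho)+\sqrt{\log T/T}\Big).$$

The left side never exceeds $2$, so this weighted welfare is asymptotically optimal. By Theorem 3(b) for the IPD, no smaller share works in all games.

**Theorem 6.** *Consider a finite game with observed actions and $N\ge3$ learners, each with at least two actions. With probability $\varepsilon$, all co-players of a learner are replaced by pool agents, which may share randomness. Put $\underline v_i=\max_{\alpha_i}\min_{a_{-i}}u_i$, and let $v\in V$ strictly exceed $\underline v$ in every coordinate. Then (a) and (b) of Theorem 3 hold with*
$$\varepsilon^*=1-1/\Phi(v)\ \ge\ 1-1/N.$$

**Use with reinforcement learning.** Each positive result uses only one comparator per learner, through an inequality linear in the regrets. A learner can therefore run any algorithm and use the bandit method Exp3 (Auer et al., 2002) to choose, in each episode, between that algorithm's policy and the comparator. Over $K$ episodes, the guarantees then hold in expectation with $r$ replaced by $O(K^{-1/2})$.

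### 3.4 Mechanism analysis: From anonymity to a threshold

**Step 1: A pool makes early defection costly.** A learner who defects forfeits future rewards against the pool. To avoid regret, she must recover them from the other learner.

**Step 2: Learners can recognize each other.** They can use a secret handshake, an idea due to Robson (1990). If it changes during training, no fixed pool or comparator can imitate it. After a handshake they can share any feasible payoff. Equation (2) weighs the gain from this against the cost of having offended the pool.

**Step 3: A small pool must spend its anonymity.** Letting itself be exploited raises the reward for passing probation. It also reveals the pool agent, and leaves fewer hidden agents to discipline later rounds. The law (1) balances these effects at every time.

**Step 4: No pool does better.** The learners can track the odds that they face the pool and attempt a handshake as those odds fall. A potential argument shows that this holds every pool to $g$.

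## 4. Conclusion

A pool can guarantee cooperation among arbitrary no-regret learners, but it must take a constant share of training. That share is one half in the IPD and approaches one in large groups under the protocol of Theorem 6.

Our pools use knowledge of the game, and our bounds are asymptotic in the episode length. The impossibility proofs use correlation between the learners over the course of training. Learners known to converge to Nash equilibrium may need a smaller pool, and we leave their threshold open.

## A. Additional details on methods

Throughout, $\eta=(\log T)/T$ and $\ell=\lceil2\log_2T\rceil$.

### A.1 Paths and regret

For $w\in V$, a *$w$-path* is a sequence of joint actions whose first $t$ rewards sum to $tw+O(1)$ for all $t$. To construct one, write $w=\sum_ap_au(a)$. In round $t$, play an action whose count so far lags most behind $tp_a$. No count ever exceeds $tp_a+1$, and the counts sum to $t$. So all discrepancies are bounded, uniformly in $w$.

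Given a pool and comparators, define
$$\Gamma_i(\sigma_i)=U_j(\sigma_i,\nu_j)+L\big[U_i(\nu_i,\mu_j)-U_i(\sigma_i,\mu_j)\big].$$
Regrouping terms gives
$$\Delta_1+\Delta_2=\mathbb E_\rho[\Gamma_1+\Gamma_2]-2W(\rho).\tag{3}$$

Bounding welfare by summed regrets is the smoothness method (Roughgarden, 2015). We also need its standard dual (cf. Nadav and Roughgarden, 2010).

**Lemma A.1.** *Let $\phi$ be an affine function of $\rho$. Suppose that for all comparators $\nu$ and all probability vectors $\kappa$, some $\rho$ has $\sum_i\kappa_i\Delta_i\le0$ and $\phi(\rho)\le0$. Then some CCE has $\phi\le0$. If the two-player game, the pool and $\phi$ are symmetric, it suffices to check $\nu_1=\nu_2$ and $\kappa_1=\kappa_2$.*

*Proof.* Consider a finite zero-sum game. The minimizer chooses deterministic policies for the learners. The maximizer chooses either $\phi$ or the regret of one learner against one deterministic comparator. By hypothesis, every mixed strategy of the maximizer has a reply with payoff at most zero. The minimax theorem gives one $\rho$ that makes all these quantities nonpositive.

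In the symmetric case, let the maximizer choose $\phi$ or $\Delta_1+\Delta_2$ with a common comparator. Average the resulting $\rho$ with its image under exchange of seats, which makes $\Delta_1=\Delta_2$. ∎

### A.2 Handshakes

A *plan* follows a base policy $\pi_i$ for $S_i$ rounds, plays $\ell$ uniformly random actions, and then starts a fallback policy. Here $S_i\le T$ is a stopping time of the history. It may also depend on a random seed shared by the two plans.

**Lemma A.2.** *For any two plans and any $w\in V$, there is a distribution $\rho$ over policy pairs with the following properties.*

*(a) Against any fixed policy, the play of $\sigma_i$, averaged over $\rho$, is within total variation distance $1/T$ of the play of plan $i$.*

*(b) Except with probability $2/T$, the two learners play against each other as $(\pi_1,\pi_2)$ for $S=\min(S_1,S_2)$ rounds. Within $2\ell$ further rounds they start the $w$-path, unless the episode has ended.*

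*Proof.* Draw independent uniform words $z_1,z_2$, where $z_i$ consists of $\ell$ actions of player $i$. Both learners know both words. Say that $z_i$ has *appeared* once it occurs as a consecutive block of the actions in seat $i$.

Learner $i$ runs her plan with $z_i$ as the random block, with two exceptions. If $z_j$ appears before she has begun $z_i$, she begins it immediately. Once both words have appeared, she starts the $w$-path.

Against a fixed policy, she follows her plan until $z_j$ appears. Play under the plan is independent of $z_j$, so this has probability at most $T2^{-\ell}\le1/T$. This proves (a).

Likewise, with probability at least $1-2/T$, neither word appears in the first $S$ rounds of $(\pi_1,\pi_2)$. One word then appears by round $S+\ell$, and the other by round $S+2\ell$. Both learners observe this at the same time. ∎

## B. Derivation of the optimal guarantee

### B.1 Proof of Theorem 1(a)

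Use the probation pool, with grim trigger as the comparator. By (3), it suffices to show $\Gamma_i(\sigma_i)\ge g-O(1/T)$ for every deterministic $\sigma_i$.

Let $n=xT$ be the number of initial rounds in which $\sigma_i$ cooperates against a constant cooperator. Grim trigger earns at least $n-\lambda$ against $\sigma_i$.

Against probation length $\theta$, grim trigger earns $\theta+\tau(T-\theta)-O(1)$. The policy $\sigma_i$ earns at most $\theta+\tau(T-\theta)$ if $\theta\le n$, and at most $n+\tau$ if $\theta>n$. Therefore $\Gamma_i\ge I(x)-O(1/T)$, where
$$I(x)=x+L\,\mathbb E\big[(\Theta-x+\tau(1-\Theta))\mathbf 1\{\Theta>x\}\big].\tag{4}$$

If $L\ge1$, then $I(x)=x+L(1-x)\ge1$. If $L<1$, then $I(x)=x\ge g$ for $x\ge g$. On $[0,g]$, equation (1) gives
$$I'(x)=1+\tau(1-x)m'(x)-m(x)=0,$$
so $I=g$ there. ∎

### B.2 Proof of Theorem 1(b)

The mean reward of the two players is at most $1$ in every round, so we may assume $L<1$. Fix a pool $\mu$ and a common comparator $\nu$.

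Let $P$ be the law of play under $(\nu,\nu)$. Let $Q_i$ be the law with $\nu$ in seat $i$ and $\mu$ in seat $j$. For a history $h_t$ with $P(h_t)>0$, define the odds
$$m_i(t)=L\,Q_i(h_t)/P(h_t),\qquad \bar m=(m_1+m_2)/2.$$
For $F\in[0,1]$, put
$$\beta(F)=1-F^{1/\gamma},\qquad \Psi(F)=\tau\int_F^1\beta(z)\,dz=1-F-\gamma F\beta(F).$$
Since $\gamma\le1$, we have $F^{1/\gamma}\le F$. Together with Bernoulli's inequality, this gives
$$1-F\le\beta(F)\le(1-F)/\gamma,\qquad \Psi(F)\ge(1-F)^2.\tag{5}$$

**The stopping rule.** We define nondecreasing processes $F_1,F_2$ as functions of the history. Both start at $F_0=(1-L)^\gamma$. On histories with $P(h_t)=0$ they stay unchanged. On other histories, we update them after each round in two stages, using the new odds.

1. If $F_1=F_2=F<1/2$, replace both by $\min\{1/2,\ \max\{F,(1-\bar m)_+^\gamma\}\}$.
2. If both are now at least $1/2$, replace each $F_i$ by $\max\{F_i,(1-m_i)_+^\gamma\}$.

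After each such update, one of two cases holds:

- **(I)** $F_1=F_2=F<1/2$ and $\bar m\ge\beta(F)$.
- **(II)** $F_i\ge1/2$ and $m_i\ge\beta(F_i)$ for both $i$.

Write $f_i(t)=F_i(t)-F_i(t-1)$ and $\Psi_t=\Psi(F_1(t))+\Psi(F_2(t))$.

**Lemma B.1.** *On every history with $P(h_t)>0$, with all terms evaluated at time $t\ge1$,*
$$\sum_i\tau m_if_i\le\Psi_{t-1}-\Psi_t,\tag{6}$$
$$\sum_i\big[(1-F_i)u_j-F_im_i(\tau-u_i)\big]\le\Psi_t.\tag{7}$$

*Proof.* Every level $z$ crossed in stage 1 has $\bar m\le\beta(z)$. Every level crossed by $F_i$ in stage 2 has $m_i\le\beta(z)$. Integrating over the crossed levels gives (6).

For (7), consider the joint action in round $t$. Under mutual defection, the left side is nonpositive. Under mutual cooperation it is $\sum_i(1-F_i-\gamma F_im_i)$, which is at most $\Psi_t$ in both cases.

By symmetry, it remains to treat defection by player 1 alone. The left side is then
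$$-\lambda(1-F_1)+\tau(1-F_2)-(\tau+\lambda)F_2m_2 .$$
In case (I), $\lambda\ge\gamma$ and (5) bound this by $1-F\le2(1-F)^2\le\Psi_t$. In case (II) it is at most
$$\tau(1-F_2)-(\tau+\gamma)F_2\beta(F_2)=\Psi(F_2)-\big[\tau F_2\beta(F_2)-\gamma(1-F_2)\big].$$
The bracket is nonnegative, because $\beta(F_2)\ge1-F_2$ and $\tau F_2\ge\tau/2\ge\gamma$. Finally, $\Psi(F_2)\le\Psi_t$. ∎

**Bounding $\Gamma_1+\Gamma_2$.** Draw a shared uniform $\xi\in[0,1]$. Plan $i$ has base policy $\nu$, stops at the first $t\ge0$ with $F_i(t)>\xi$, and falls back on constant defection. Apply Lemma A.2 with any $w$.

Given a history of the base policy, the plan is still following it in round $t$ with probability $1-F_i(t-1)$. A defector earns at least zero and gives her co-player at most zero. Replacing $F_i(t-1)$ by $F_i(t)$ changes a sum over rounds by $O(1)$, since $F_i$ is monotone. Hence
$$T\,\mathbb E_\rho\Gamma_i\le\mathbb E_P\sum_{t=1}^T(1-F_i)u_j+L\,\mathbb E_{Q_i}\sum_{t=1}^TF_iu_i+O(\log T).$$

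In the second sum, write $u_i=\tau-(\tau-u_i)$ and use
$$\sum_{t=1}^TF_i(t)=TF_0+\sum_{t=1}^T(T-t+1)f_i(t).$$
Now change measure from $Q_i$ to $P$. Discarding the $P$-null histories preserves the upper bound, because there $f_i=0$ and $F_i(\tau-u_i)\ge0$. We obtain
$$T\,\mathbb E_\rho\Gamma_i\le\tau TLF_0+\mathbb E_P\sum_{t=1}^T\Big[(1-F_i)u_j-F_im_i(\tau-u_i)+\tau(T-t+1)m_if_i\Big]+O(\log T).$$

Sum over $i$. By Lemma B.1, the term for round $t$ is at most $(T-t+1)\Psi_{t-1}-(T-t)\Psi_t$. These terms telescope to $2T\Psi(F_0)$. Since $\beta(F_0)=L$,
$$\tau LF_0+\Psi(F_0)=1-(1-L)F_0=g.$$
Thus, for a constant $C$ and every choice of $w$,
$$\tfrac12\mathbb E_\rho[\Gamma_1+\Gamma_2]\le g+C\eta.\tag{8}$$

**Constructing the equilibrium.** Let $\rho^1$ and $\rho^0$ use $w=(1,1)$ and $w=(0,0)$. Mutual cooperation maximizes welfare, so after enlarging $C$ we have $W(\rho^1)\ge W(\nu,\nu)-C\eta$. The plans stop at time zero with probability $F_0$, so
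$$W(\rho^0)\le1-F_0+C\eta\le g+C\eta.$$

If $W(\nu,\nu)\le g+2C\eta$, take $\rho=(\nu,\nu)$, which has zero regret against $\nu$. Otherwise, some mixture of $\rho^0$ and $\rho^1$ has $W=g+C\eta$. By (3) and (8), it has $\Delta_1+\Delta_2\le0$. Lemma A.1 with $\phi=W-g-2C\eta$ completes the proof. ∎

## C. Theoretical analysis of the threshold

The set $\mathcal D_i$ is compact. It contains the *minmax threat*, which has $d_i=-M$ and $d_j=\underline v_j$. Testing against $j$'s minmaxing and security actions shows that every $d\in\mathcal D_i$ satisfies
$$d_i\le\underline v_i,\qquad d_j\ge\underline v_j.\tag{9}$$
So the denominators in (2) are at least $\kappa_ie_i$, and $L^*<\infty$. Using the minmax threat of the player with the smaller weight gives $L^*\ge\min_je_j/(2M)>0$.

Threat sets are the sets an uninformed player can approach in the theory of Aumann and Maschler (1995). The martingale estimate in C.2 is also adapted from that theory. We use the following result.

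**Blackwell's theorem (1956).** *Let $\mathcal C$ be closed and convex. Suppose that for every $\alpha_j$ some $\alpha_i$ has $u(\alpha)\in\mathcal C$. Then $i$ has a policy under which, against every co-player, the average reward vector over $n$ rounds has expected distance $O(n^{-1/2})$ from $\mathcal C$.*

For $d\in\mathcal D_i$, player $i$ can therefore earn at least $nd_i-O(\sqrt n)$ in expectation, while holding $j$ to $nd_j+O(\sqrt n)$.

### C.1 Proof of Theorem 3(a)

Since $L>L^*$, there are positive $\kappa$ and $c_0$ such that, with $H=H(\kappa)$,
$$\kappa_j(d_j-v_j)+L\kappa_i(v_i-d_i)\ge H+c_0\qquad\text{for all }i\text{ and }d\in\mathcal D_i.\tag{10}$$

**Punishments.** For a policy $\sigma_i$ in the $n$-round game, set
$$d_j=\max_{\nu'}U_j(\sigma_i,\nu'),\qquad d_i=\min_{\mu'}U_i(\sigma_i,\mu').$$
If $j$ plays $\alpha_j$ independently in each round, the expected average reward is $u(\bar\alpha_i,\alpha_j)$, where $\bar\alpha_i$ is $i$'s expected action frequency. Hence $d\in\mathcal D_i$.

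By (10) and the minimax theorem, there is a single pair of policies $(\nu_j^n,\mu_j^n)$ such that every $\sigma_i$ satisfies
$$\kappa_j\big(U_j(\sigma_i,\nu_j^n)-v_j\big)+L\kappa_i\big(v_i-U_i(\sigma_i,\mu_j^n)\big)\ge H+c_0.$$

**The pool.** The pool policy $\mu_j$ and the comparator $\nu_j$ follow the $v$-path until $i$ leaves it. If $n$ rounds then remain, they switch to $\mu_j^n$ and $\nu_j^n$ respectively. In particular, $U_i(\nu_i,\mu_j)=v_i+O(1/T)$.

Take deterministic $\sigma_1,\sigma_2$. Let $n_i$ be the number of rounds remaining after $\sigma_i$ first leaves the path against a follower, with $n_i=0$ if it never does. Put $n=\max(n_1,n_2)$. Then
$$\begin{aligned}
T\sum_i\kappa_i\Delta_i&=T\sum_i\Big[\kappa_j\big(U_j(\sigma_i,\nu_j)-v_j\big)+L\kappa_i\big(v_i-U_i(\sigma_i,\mu_j)\big)\Big]-T\kappa\cdot(U(\sigma)-v)+O(1)\\
&\ge(n_1+n_2)(H+c_0)-nH-O(1)\\
&\ge c_0n-O(1).
\end{aligned}$$
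Also $T\,\mathrm{Err}(\sigma)\le2Mn+O(1)$. Averaging over $\rho$ proves the claim. ∎

### C.2 Proof of Theorem 3(b)

On probability vectors $\kappa$, consider the continuous function
$$G(\kappa)=\max_{i,\ d\in\mathcal D_i}\big[H(\kappa)+\kappa_j(v_j-d_j)-L\kappa_i(v_i-d_i)\big].$$
It is positive when both weights are positive, since $L<L^*$. It is positive when $\kappa_i=0$, by the minmax threat. So $G\ge c_0$ for some $c_0>0$.

Fix $\mu,\nu,\kappa$. Choose $i,d$ attaining $G(\kappa)$ and $w$ attaining $H(\kappa)$. By Lemma A.1, it suffices to find $\rho$ with $\kappa\cdot\Delta\le0$ and $\mathrm{Err}\ge c$, for a constant $c$ chosen below. If $\mathrm{Err}(\nu)\ge c$, take $\rho=\nu$. From now on assume $\mathrm{Err}(\nu)<c$.

**A time after which little is learned.** Let $P$ and $Q$ be the laws of play under $(\nu_i,\nu_j)$ and $(\nu_i,\mu_j)$. The ratio $Z_t=Q(h_t)/P(h_t)$ is a $P$-supermartingale. Thus $X_t=(2-Z_t)_+$ is a submartingale with values in $[0,2]$. For $t\le t'$ it satisfies
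$$\mathbb E_P(X_{t'}-X_t)^2\le\mathbb E_PX_{t'}^2-\mathbb E_PX_t^2 .$$

Fix $\delta\in(0,1)$, let $k_0=\lceil\delta^{-2}\rceil$, and put $t_k=T-\lfloor\delta^kT\rfloor$ for $0\le k\le k_0$. The expected squared increments between these times sum to at most $4$. So some consecutive pair $t,t'$ has $\mathbb E_P|X_{t'}-X_t|\le2\delta$. Writing $s=T-t$, we have
$$s\ge\delta^{k_0}T-1,\qquad T-t'\le\delta(s+1).$$

Let $E$ be the set of histories $h_t$ with $P(h_t)>0$ and $Z_t\le2$. Then $0\le Q(E)\le1-2P(E^c)$, so
$$P(E)\ge1/2,\qquad Q(E)\le P(E).\tag{11}$$
On histories of length $t'$ extending $E$, the measures $Q$ and $Z_tP$ have the same mass. Their $\ell_1$ distance is therefore
$$2\,\mathbb E_P[(Z_t-Z_{t'})_+\mathbf 1_E]\le4\delta.$$

Let $R_i$ be $i$'s total reward after time $t$. Using this distance bound, $\mathrm{Err}(\nu)<c$, and $Z_t\le2$ on $E$, we get
$$\mathbb E_P[R_i\mathbf 1_E]=sP(E)v_i+O(cT),\qquad \mathbb E_Q[R_i\mathbf 1_E]=sQ(E)v_i+O(\delta s+cT+1).\tag{12}$$
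The implied constants here and below do not depend on $\delta$ or $c$.

**A profitable handshake.** Use $\nu_i,\nu_j$ as base policies. Plan $j$ never stops. Plan $i$ stops at time $t$ on $E$ and falls back on the Blackwell policy for $d$. Apply Lemma A.2 with $w$.

Up to an event of probability $1/T$, learner $j$ acts as $\nu_j$ against both the pool and the comparator. Together with (12), this gives
$$T\Delta_j\le sP(E)(d_j-w_j)+O(\sqrt T),\tag{13}$$
$$T\Delta_i\le sP(E)(v_i-w_i)+LsQ(E)(v_i-d_i)+O(\delta s+cT+\sqrt T).\tag{14}$$
Since $v_i>d_i$, (11) lets us replace $Q(E)$ by $P(E)$. The weighted sum of the main terms is then $-sP(E)G(\kappa)$. Hence
$$T\,\kappa\cdot\Delta\le-c_0s/2+O(\delta s+cT+\sqrt T).$$

Choose $\delta$ so that the $O(\delta s)$ term is at most $c_0s/4$, and put $c_1=c_0\delta^{k_0}/8$. For all sufficiently small $c$ and all large $T$, we get $\kappa\cdot\Delta\le-c_1$.

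Finally, some joint action $a$ has $u(a)\ne v$, since $v$ exceeds $\underline v$. Mix in the profile that always plays $a$, with weight
$$q=\frac{c_1}{c_1+2M(1+L)}.$$
Regrets never exceed $2M(1+L)$, so the mixture has $\kappa\cdot\Delta\le0$. Its tracking error is at least $q\|u(a)-v\|_\infty$. This number does not depend on $c$, so we may choose $c$ below it. ∎

### C.3 Proof of Corollary 4

For any number of players,
$$1+\inf_{\kappa>0}\max_i\frac{H(\kappa)+\sum_{k\ne i}\kappa_ke_k}{\kappa_ie_i}
=\inf_{\kappa_ie_i\ge1\ \forall i}\ \max_{w\in V}\kappa\cdot(w-\underline v)=\Phi(v).\tag{15}$$
The first equality follows by rescaling $\kappa$. The second is linear programming duality: after exchanging the two operations, the inner infimum is $-\infty$ unless $w\ge\underline v$, and is then attained at $\kappa_i=1/e_i$.

By (9), the ratio in (2) is at most its value at $d=\underline v$. So $1+L^*\le\Phi(v)$. Under the corollary's hypothesis, $\underline v\in\mathcal D_1\cap\mathcal D_2$, which gives equality.

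Taking $w=v$ shows $\Phi(v)\ge2$. Equality is the first-order condition for $v$ to maximize the strictly concave function $\sum_i\log(w_i-\underline v_i)$. ∎

**Example: chicken.** If $i$ and $j$ cooperate with probabilities $p$ and $q$, then $u_i=p+q(3-2p)$. We have $\underline v=(1,1)$, and we take $v=(2,2)$.

Testing against $q=0$ shows that every threat has $d_i\le p$ and $d_j\ge\max\{1,3p\}$ for some $p$. With $\kappa=(1,1)$ we have $H=0$, and so $L^*\le3/5$.

Conversely, the reply $p=(1-q)/(3-2q)$ gives $u_j=1$ and $u_i\ge1/3$. Using this threat for the player with the smaller weight gives $L^*\ge3/5$. Hence $\varepsilon^*=3/8$.

## D. Proofs of the additional results

### D.1 Proof of Proposition 2

Let $B$ be the best-response value against the pool. Consider the plan that stops at time zero and falls back on defection, and let $B_0\ge-O(\eta)$ be its value against the pool. For $y\in[0,1]$, Lemma A.2 with $w=(y,y)$ gives, for all comparators,
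$$W=y+O(\eta),\qquad \Delta_i\le L(B-B_0)-y+O(\eta).\tag{16}$$

**(a)** Let $p_{sa}$ be the probability that the pool agent cooperates after playing $s$ against $a$. Almost surely these probabilities lie in $(0,1)$. To bound $B$, tell the learner these parameters and the agent's current action. She then faces an ergodic two-state Markov decision process, whose optimal long-run value is attained by a deterministic stationary rule.

A rule that cooperates against cooperation earns at most $1$. Constant defection earns $2X$. The remaining rule earns $3X'-1$. Here
$$X=\frac{p_{DD}}{p_{DD}+1-p_{CD}},\qquad X'=\frac{p_{DC}}{p_{DC}+1-p_{CD}}.$$
Both have mean $1/2$ and tail $\Pr(X>x)=(1-x)/(2x)$ for $x\ge1/2$. By dominated convergence, $B_0\to1$ and
$$\limsup_{T\to\infty}(B-1)\le\mathbb E(2X-1)_++\mathbb E(3X'-2)_+=\ln2+\tfrac32\ln\tfrac32-1<0.31 .$$
Take $y=0.32L$ in (16).

**(b)** A single probation agent with $\Theta=2\varepsilon$ has $I(x)=2\varepsilon+(1-L)x$ for $x<2\varepsilon$ in (4), and $I(x)=x$ otherwise. So it guarantees $2\varepsilon-O(1/T)$.

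Now let $\mu$ be any deterministic policy and let $T$ be large. If $B\le2(1-\varepsilon)$, then $LB\le2\varepsilon$, and (16) gives a CCE with $W\le2\varepsilon+O(\eta)$.

Suppose instead that $B>2(1-\varepsilon)$. Let $(a_t,b_t)$ be the play of a deterministic best response against $\mu$. Let $n$ be the length of the initial segment with $a_t=b_t$, and let $pT$ be each player's reward there. Since $B>1$, we have $n<T$.

Let $YT$ be the largest cumulative reward of $\mu$ along this path. It is attained at or after time $n$, and $Y\ge p$. Put $\bar W=p+1-n/T\le1$. In any round, both the sum of rewards and the learner's own reward are at most $2$. Hence $B+Y\le2\bar W$, which gives
$$Y<2\varepsilon,\qquad \bar W-Y\ge B-1>1-2\varepsilon .$$

Let each plan play $a_t$ until the co-player departs from $b_t$, with defection as the fallback. It earns $B$ against the pool. Any comparator earns at most $Y+O(\eta)$ against it.

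Two such plans stop after round $n+1$. By Lemma A.2, the learners can each obtain any payoff in $[p,\bar W]$, up to $O(\eta)$. Choosing $Y+C\eta$ with $C$ large enough gives a CCE with $W\le2\varepsilon+O(\eta)$. The stated gap follows from $g=2L-L^2$ and $2\varepsilon=2L/(1+L)$. ∎

### D.2 Proof of Theorem 5

Rescale rewards so that $\underline v=0$ and $v=(1,1)$. The first-order condition at $v$ gives $w_1+w_2\le2$ on all of $V$. Let $b=C\sqrt{T\log T}$.

The policies $\mu_j$ and $\nu_j$ follow the $v$-path of normal-form strategies until the first $t$ at which their own cumulative reward is below $t-b$. After that, $\mu_j$ minmaxes $i$ and $\nu_j$ plays a security strategy, independently in each round. For large $C$, Hoeffding's inequality and a union bound give $U_i(\nu_i,\mu_j)=1+O(1/T)$.

Against any $\sigma_i$, the two policies agree up to the switching time $S$, where $S=T$ if there is no switch. Let $R$ be the reward vector up to $S$. Then $R_j\ge S-b-O(1)$. Optional stopping gives $\mathbb E(R_1+R_2)\le2\,\mathbb ES$, so $\mathbb ER_i\le\mathbb ES+b+O(1)$.

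After time $S$, in expectation, $\nu_j$ earns at least zero and $\sigma_i$ earns at most zero against $\mu_j$. Since $L\ge1$,
$$T\,\Gamma_i\ge\mathbb ES+L(T-\mathbb ES)-O(b)\ge T-O(b).$$
Now apply (3). ∎

### D.3 Proof of Theorem 6

Taking $w=v$ gives $\Phi(v)\ge N$.

**Above the threshold.** By (15), there are positive $\kappa$ and $c_0$ with
$$L\kappa_ie_i\ge H(\kappa)+\sum_{k\ne i}\kappa_ke_k+c_0\qquad\text{for all }i.$$
The pool for learner $i$ follows the $v$-path until she leaves it, and then jointly holds her to $\underline v_i$. Her comparator follows the path until someone else leaves it, and then secures $\underline v_i$.

For deterministic policies, define $n_i$ as in C.1 and order the players so that $n_1\ge n_2\ge\cdots$. Then
$$T\Delta_i\ge Ln_ie_i-e_i\max_{k\ne i}n_k-T(U_i(\sigma)-v_i)-O(1).$$
Summing with weights gives
$$T\,\kappa\cdot\Delta\ge n_1\Big[L\kappa_1e_1-\sum_{k\ne1}\kappa_ke_k-H(\kappa)\Big]+n_2\big[L\kappa_2e_2-\kappa_1e_1\big]-O(1)\ge c_0n_1-O(1).$$
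Conclude as in C.1.

**Below the threshold.** Repeat C.2 with $d=\underline v$ and
$$G(\kappa)=\max_i\Big[H(\kappa)+\sum_{k\ne i}\kappa_ke_k-L\kappa_ie_i\Big].$$
This is positive for positive $\kappa$ by (15), and it is clearly positive when some weight vanishes. Let $P$ be the law of play under $\nu$, and $Q$ the law of $\nu_i$ against her pool. Lemma A.1 and the estimates (11) and (12) are unchanged. Only the handshake differs.

Draw an independent word of length $\ell$ for each seat, known to all learners. On $E$, learner $i$ plays her word in rounds $t+1,\dots,t+\ell$, followed by a fixed action for $\ell$ rounds. Each other learner who sees that word in those rounds answers with his own word in the next $\ell$ rounds. Otherwise he keeps following $\nu_k$. After the answers:

- If all are correct, the learners play the $w$-path.
- If exactly one is wrong, the remaining learners jointly minmax that seat, using shared randomness.
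- If at least two are wrong, learner $i$ secures $\underline v_i$.

A fixed policy guesses a word with probability at most $2^{-\ell}$. Outside such events, a comparator in seat $k\ne i$ is minmaxed on $E$. Against the pool, learner $i$ receives $N-1\ge2$ wrong answers and secures $\underline v_i$. A comparator or pool agent in seat $i$ triggers no handshake.

Hence (14) holds for $i$, and (13) holds for every $k\ne i$. The rest of C.2 applies unchanged. ∎
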